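# Constrained Online Two-stage Stochastic Optimization: Short Proofs via Pricing the Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang (2023) proposed two algorithms for online two-stage stochastic optimization with long-term constraints. One has $O(\sqrt T)$ regret under identical distributions. The other has $O(W_T+\sqrt T)$ regret given predictions of total inaccuracy $W_T$. We derive both guarantees from one inequality, which charges an arbitrary policy for its resources at fixed prices. The stationary theorem then takes two displayed formulas, with no relaxation, dual problem, saddle point or concentration bound. The theorem with predictions follows by applying the inequality once to the benchmark and once to the algorithm itself. The printed statements need some repairs, which we specify and justify by counterexamples.

## 1. Introduction

A two-stage stochastic program asks for a decision $c$ before a random parameter $\theta$ is known, and for a recourse decision $x$ afterwards. Jiang (2023) introduced an online version, in which the two stages repeat for $T$ periods, the distribution of $\theta$ is unknown, and $m$ budget constraints link the periods. Without the recourse, this is online learning with knapsacks. Without the first stage, it is online allocation.

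That paper has two main theorems. Its Theorem 1 bounds the regret of the Doubly Adversarial Learning (DAL) algorithm by the regrets of two subroutines. This gives a $\sqrt T$ rate when they are online gradient descent (OGD) and Hedge. Its Theorem 5 bounds the regret and constraint violation of the Informative Adversarial Learning (IAL) algorithm, which uses predicted distributions. We give short proofs of both, and also of its Theorem 3 on corruptions.

### 1.1. Our Approach and Results

The proofs rest on three observations.

First, the benchmark policy can be used as it stands. Its first-stage decision in a uniformly random period is a good comparator at every price, and its recourse decisions never have to be imitated. This replaces the relaxation, the stationarity lemma and the saddle point of the original proof.

Second, it helps to charge for time and not to subtract the budgets from the Lagrangian. Every run then ends with some resource exhausted, and the comparator's bound per period is nonnegative. The periods lost by stopping early therefore need no accounting.

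Third, the bound for the benchmark also holds for infeasible policies. Applied to IAL itself, it bounds the constraint violation. The original decomposition lemma, second saddle point and perturbed programs are not needed.

**Relation to the printed statements.** We prove the reduction in Jiang's Theorem 1 for arbitrary subroutines. We use two facts that the original proof also uses: its dummy constraint is one of the experts, and, for scaling factor $\mu=T$, the benchmark costs at least $-T$. Two printed assertions are false, and we prove corrected forms.

- Jiang's introduction takes the prices proportional to Hedge's weights, while the pseudocode samples one constraint from those weights. The sampled version can have linear regret. Our reductions cover both versions, and our rates are for the first.
- The violation bound in Jiang's Theorem 5 can fail at the printed $\mu$. We prove it whenever $\mu/T$ exceeds the normalized $\ell_1$ norm of the predicted multiplier by a constant. We prove the regret bound for every $\mu=\alpha T$ with $\alpha>0$, including the printed one.

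Smaller tacit hypotheses are stated where they are used.

### 1.2. Other Related Literature

Adding the regret inequalities of two players goes back to Freund and Schapire (1999). Immorlica et al. (2019) and Castiglioni et al. (2022) applied this to knapsack constraints. Their analyses use a linear relaxation, Lagrangian duality and concentration, and give high-probability bounds, which we do not pursue. Hu et al. (2024) study the same two algorithms as Jiang.

The simplest earlier argument we know is that of Balseiro et al. (2023, Theorem 1), for a model with no first stage. It passes through the dual function, optional stopping, Jensen's inequality at the average multiplier, and a comparison multiplier chosen to offset the lost periods. Our proof shares its use of the dual regret. It replaces those four steps by Lemma 1 and the independence argument behind Wald's identity, and it includes the first stage.

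The individual ingredients are known, and our contribution is their arrangement. Lemma 1 is weak duality in substance, and averaging a policy over time is the usual proof of the linear programming bound. Time appears as a resource in Badanidiyuru et al. (2013). Penalties on the cumulative load appear in Agrawal and Devanur (2015) and Kesselheim and Singla (2020). Bounding violation by a penalty larger than the multiplier is the exact-penalty principle (Bertsekas 1975); Slivkins et al. (2022) give a related online analysis. Predicted consumption targets and the Wasserstein measure come from Jiang, Li and Zhang (2025), and Stradi et al. (2025) study general spending plans.

### 1.3. Road Map

Section 2 gives the model and the pricing inequality. Sections 3, 4 and 5 treat stationary inputs, corruptions and predictions. Section 6 contains the counterexamples. The appendix covers OGD and Hedge.

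## 2. Problem Formulation

Each period $t\in[T]$ has three steps.

1. We choose $c_t\in\mathcal C$.
2. A type $\theta_t\sim P_t$ is drawn, independently of the past, and revealed.
3. We choose $x_t\in\mathcal K(\theta_t,c_t)$, pay $z_t=p(c_t)+f_{\theta_t}(x_t)$, and consume $g_{\theta_t}(c_t,x_t)\in\mathbb R^m$.

A policy $\sigma$ may use the types revealed so far and independent randomness. Its cost is $\mathsf{ALG}(\sigma)=\sum_t z_t$. It is *feasible* if its total consumption is at most $T\beta$, where $\beta\in(0,1)^m$. Let $\pi^*$ be any feasible policy, for instance the optimal dynamic policy that knows the distributions. We write

$$\mathsf{OPT}=\mathbb E[\mathsf{ALG}(\pi^*)],\qquad \mathsf{Regret}(\pi)=\mathbb E[\mathsf{ALG}(\pi)]-\mathsf{OPT}.$$

**Assumption 1** (Jiang 2023).

- (a) The set $\mathcal C$ is compact and convex. The functions $p$, $f_\theta$ and $g_{i,\theta}$ are convex, the last jointly in $(c,x)$.
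- (b) $\mathcal K(\theta,c)=\{x\in\mathcal K:x\ge0,\ B_\theta x\le c\}$, where $\mathcal K$ is compact and convex.
- (c) $f_\theta\in[-1,1]$ and $g_\theta\in[0,1]^m$. The null action $(0,0)$ is available, costs nothing and consumes nothing.

As is tacit in that paper, $p$ is bounded, the minima below are attained, and all functions and selections are measurable. Convexity is needed only to apply OGD.

Define the *load* on resource $i\in[m]$ by $u_{i,\theta}=g_{i,\theta}/\beta_i$. Add a resource $0$, the *clock*, with $u_{0,\theta}\equiv1$. This is Jiang's dummy constraint. All loads lie in $[0,1/\underline\beta]$, where $\underline\beta=\min_i\beta_i$. For a policy $\sigma$, put $u_t=u_{\theta_t}(c_t,x_t)$ and

$$V(\sigma)=\max_{0\le i\le m}\sum_{t=1}^T u_{i,t}-T.$$

Then $V\ge0$, with equality exactly when all constraints hold. Moreover, $\frac1T\sum_t g_{i,\theta_t}(c_t,x_t)-\beta_i\le V/T$ for every $i\in[m]$.

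For prices $\lambda\in\mathbb R_+^{m+1}$ with sum $|\lambda|$, define

$$L(c,\lambda,\theta)=p(c)+\min_{x\in\mathcal K(\theta,c)}\{f_\theta(x)+\lambda\cdot u_\theta(c,x)\},\qquad \ell_t(c,\lambda)=\mathbb E_{\theta\sim P_t}L(c,\lambda,\theta).\tag{1}$$

**Lemma 1.** *For every policy $\sigma$, feasible or not, and every fixed $\lambda\ge0$,*

$$\sum_{t=1}^T\mathbb E\,\ell_t(c_t,\lambda)\le\mathbb E\big[\mathsf{ALG}(\sigma)+|\lambda|\,(T+V(\sigma))\big].$$

*Proof.* Since $c_t$ is independent of $\theta_t$, we have $\mathbb E\,\ell_t(c_t,\lambda)=\mathbb E\,L(c_t,\lambda,\theta_t)\le\mathbb E[z_t+\lambda\cdot u_t]$. Sum over $t$, and note that each coordinate of $\sum_tu_t$ is at most $T+V(\sigma)$. ∎

## 3. Online Algorithm for the Stationary Setting

Suppose $P_t=P$ for all $t$, and write $\ell$ for $\ell_t$. One subroutine learns the first-stage decision and another learns the prices.

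> **Algorithm 1 (DAL).** Input: $\mu=\alpha T>0$ and subroutines $\mathsf{ALG}_1,\mathsf{ALG}_2$. In period $t$:
>
> 1. Get $c_t$ from $\mathsf{ALG}_1$ and a probability vector $y_t$ on $\{0,\dots,m\}$ from $\mathsf{ALG}_2$. Set $\lambda_t=\alpha y_t$.
> 2. Observe $\theta_t$, and let $x_t$ attain the minimum in $L(c_t,\lambda_t,\theta_t)$.
> 3. Give $\mathsf{ALG}_1$ the loss $L(\cdot,\lambda_t,\theta_t)$ and $\mathsf{ALG}_2$ the reward vector $\alpha u_t$.
> 4. If some total load exceeds $T$, play the null action in all later periods.

Sampling a constraint is the special case in which $y_t$ is a unit vector. Jiang's feedback adds $-\alpha$ to the loss and $z_t-\alpha$ to every expert's reward. These shifts affect neither the definition of regret nor the iterates of OGD and Hedge.

Let $\tau\le T$ be the last period in which steps 1–3 are run. The subroutines incur the regrets

$$\mathrm{Reg}_1=\sum_{t\le\tau}L(c_t,\lambda_t,\theta_t)-\inf_{c\in\mathcal C}\sum_{t\le\tau}L(c,\lambda_t,\theta_t),\qquad \mathrm{Reg}_2=\alpha\max_i\sum_{t\le\tau}u_{i,t}-\sum_{t\le\tau}\lambda_t\cdot u_t.$$

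The quantities $\mathrm{Reg}_j(T,\boldsymbol\theta)$ of Jiang (2023) are used there as upper bounds on these.

**Theorem 1.** *Let $\pi$ be Algorithm 1 with $\mu=\alpha T\ge-\mathsf{OPT}$. In particular, $\mu=T$ is allowed when $p\ge0$. Then*

$$\mathsf{Regret}(\pi)\le\mathbb E[\mathrm{Reg}_1+\mathrm{Reg}_2].\tag{2}$$

*Suppose further that $\mathsf{ALG}_1$ is OGD and $y_t$ is Hedge's weight vector. If $\mathcal C$ has diameter at most $F$ and the losses are $G$-Lipschitz, then*

$$\mathsf{Regret}(\pi)\le\Big(\frac{F^2}2+G^2\Big)\sqrt T+\Big(1+\frac{\alpha^2}{8\underline\beta^2}\Big)\sqrt{T\ln(m+1)}.\tag{3}$$

*Proof.* Run $\pi^*$ on an independent copy of the input, and let $c^*$ be its first-stage decision in an independent, uniformly random period. By Lemma 1, whenever $|\lambda|=\alpha$,

$$\mathbb E\,\ell(c^*,\lambda)\le v:=\alpha+\mathsf{OPT}/T,\qquad\text{and }v\ge0.\tag{4}$$

By period $\tau$, some resource, possibly the clock, has total load at least $T$. Later periods cost nothing, and $z_t+\lambda_t\cdot u_t=L(c_t,\lambda_t,\theta_t)$ for $t\le\tau$. The definitions of the two regrets therefore give

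$$\mathsf{ALG}(\pi)+\alpha T\ \le\ \sum_{t\le\tau}(z_t+\lambda_t\cdot u_t)+\mathrm{Reg}_2\ \le\ \sum_{t\le\tau}L(c^*,\lambda_t,\theta_t)+\mathrm{Reg}_1+\mathrm{Reg}_2.\tag{5}$$

The pair $(\mathbf 1\{t\le\tau\},\lambda_t)$ is fixed before $\theta_t$ is drawn, so it is independent of $(c^*,\theta_t)$. By (4), $\mathbf 1\{t\le\tau\}L(c^*,\lambda_t,\theta_t)$ has expectation at most $\mathbb P(t\le\tau)\,v\le v$. The last sum in (5) thus has expectation at most $Tv=\alpha T+\mathsf{OPT}$, which proves (2). Substituting the bounds (A1) and (A2) of the appendix gives (3). ∎

The first term of (3) is Zinkevich's bound, which Jiang quotes as $O((G+F)\sqrt T)$. A tuned step size makes it $\sqrt2\,FG\sqrt T$. Lemma 2 in the appendix bounds $G$ in terms of the problem data.

Like the printed algorithm, Algorithm 1 can exceed a budget by up to one unit. For exact feasibility, stop as soon as some budget has less than one unit left. Some total load is then at least $T-1/\underline\beta$, so (5) and the regret bounds lose only $\alpha/\underline\beta$.

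## 4. Robustness to Adversarial Corruptions

Now an adversary replaces $\theta_t\sim P$ by $\theta_t^c$, which may depend on $\theta_1,\dots,\theta_t$ and on independent randomness. Both the algorithm and $\pi^*$ face the corrupted types, and $\mathsf{OPT}$ and all regrets refer to them. Let $W$ be the number of periods with $\theta_t^c\ne\theta_t$.

**Theorem 2.** *Under corruptions, Theorem 1 holds with $2\Delta\,\mathbb E W$ added to the right sides of (2) and (3), where $\Delta=2+\alpha/\underline\beta$.*

*Proof.* For $|\lambda|=\alpha$, the minimum in (1) lies in $[-1,1+\alpha/\underline\beta]$. So a corruption changes $L$ by at most $\Delta$. The proof of Lemma 1 then gives (4) with $v$ increased by $\Delta\,\mathbb EW/T$. Inequality (5) holds with the types $\theta_t^c$, and restoring $\theta_t$ in its last sum costs at most $\Delta W$. Take expectations as before. ∎

## 5. The Adversarial Setting with Predictions

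Let the $P_t$ be arbitrary, and suppose that we are given predictions $\hat P_t$. Define $\hat\ell_t$ as in (1), with $\hat P_t$ in place of $P_t$.

**Inaccuracy.** Let $d(\theta,\theta')$ be a distance on types with the following property. For each $c$, every outcome $(f,g)$ available under one type is within $d(\theta,\theta')$, in the maximum norm, of an outcome available under the other. Jiang's distance $\|(f_\theta,g_\theta)-(f_{\theta'},g_{\theta'})\|_\infty$ qualifies when the two types have the same feasible sets, as the original proof tacitly assumes. For other pairs, the value $2$ always qualifies.

Let $w_t$ be the infimum of $\mathbb E\,d(\theta,\theta')$ over couplings of $P_t$ and $\hat P_t$, and let $W_T=\sum_tw_t$. Replacing $\theta$ by $\theta'$ changes $L$ by at most $(1+|\lambda|/\underline\beta)\,d(\theta,\theta')$. Averaging over couplings gives

$$|\ell_t(c,\lambda)-\hat\ell_t(c,\lambda)|\le(1+|\lambda|/\underline\beta)\,w_t.\tag{6}$$

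**Targets.** IAL starts by solving the predicted problem with constraints in expectation. Let $S_t$ be the closed convex hull of the pairs (expected cost, expected load) attainable in one period under $\hat P_t$. Then

$$D_t(\lambda):=\min_{c\in\mathcal C}\hat\ell_t(c,\lambda)=\min_{(a,b)\in S_t}(a+\lambda\cdot b).$$

The predicted problem minimizes $\sum_ta_t$ over $(a_t,b_t)\in S_t$, subject to $\sum_tb_{i,t}\le T$ for $i\in[m]$. The sets $S_t$ are compact and convex, and the null action is strictly feasible. So the problem has an optimal solution $(a_t,b_t)_t$, with value $A$, and a Lagrange multiplier $\hat\lambda\ge0$ (Slater's theorem; Rockafellar 1970, Theorem 28.2). Set $\hat\lambda_0=0$ and $\kappa=|\hat\lambda|$. By these definitions,

$$D_t(\lambda)\le a_t+\lambda\cdot b_t,\qquad \sum_tb_{i,t}\le T\quad(0\le i\le m),\qquad A=\sum_tD_t(\hat\lambda)-\kappa T.\tag{7}$$

In Jiang's notation, the multiplier is $T\hat\lambda$ and the targets are $\hat\beta_{i,t}=\beta_ib_{i,t}$. There they are computed from minimizers at the price $\hat\lambda$. Ties must be broken so that the targets solve the predicted problem, as the first-order conditions in the original proof require.

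> **Algorithm 2 (IAL).** Input: $\mu=\alpha T>0$, the targets $b_t$, and a subroutine $\mathsf{ALG}_{\sf Dual}$. In period $t$:
>
> 1. Get a probability vector $y_t$ on $\{0,\dots,m\}$ from $\mathsf{ALG}_{\sf Dual}$. Set $\lambda_t=\alpha y_t$.
> 2. Let $c_t$ minimize $\hat\ell_t(\cdot,\lambda_t)$.
> 3. Observe $\theta_t$, and let $x_t$ attain the minimum in $L(c_t,\lambda_t,\theta_t)$.
> 4. Give $\mathsf{ALG}_{\sf Dual}$ the reward vector $\alpha(u_t-b_t)$.

The subroutine incurs the regret $\mathrm{Reg}=\alpha\max_i\sum_t(u_{i,t}-b_{i,t})-\sum_t\lambda_t\cdot(u_t-b_t)$.

**Theorem 3.** *Let $\pi$ be Algorithm 2, and put $\mathcal E=\mathbb E[\mathrm{Reg}]+\big(2+(\alpha+\kappa)/\underline\beta\big)W_T$. Then*

$$\mathsf{Regret}(\pi)\le\mathcal E\qquad\text{and}\qquad(\alpha-\kappa)\,\mathbb E\,V(\pi)\le\mathcal E.$$

*If $y_t$ is Hedge's weight vector, then $\mathrm{Reg}\le\big(1+\alpha^2/(2\underline\beta^2)\big)\sqrt{T\ln(m+1)}$.*

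*Proof.* Given $(c_t,\lambda_t)$, the mean of $z_t+\lambda_t\cdot u_t$ is $\ell_t(c_t,\lambda_t)$. By (6), step 2 and (7), this is at most $a_t+\lambda_t\cdot b_t+(1+\alpha/\underline\beta)w_t$. Since $\sum_tb_{i,t}\le T$, we also have $\alpha V(\pi)\le\sum_t\lambda_t\cdot(u_t-b_t)+\mathrm{Reg}$. Together these give

$$\mathbb E[\mathsf{ALG}(\pi)+\alpha V(\pi)]\le A+(1+\alpha/\underline\beta)W_T+\mathbb E[\mathrm{Reg}].\tag{8}$$

For any policy $\sigma$, Lemma 1 at the price $\hat\lambda$, followed by (6) and (7), gives

$$\mathbb E[\mathsf{ALG}(\sigma)+\kappa V(\sigma)]\ge\sum_t\min_c\ell_t(c,\hat\lambda)-\kappa T\ge A-(1+\kappa/\underline\beta)W_T.\tag{9}$$

Subtract (9) from (8). The choice $\sigma=\pi^*$ gives the regret bound, because $V(\pi^*)=0\le V(\pi)$. The choice $\sigma=\pi$ gives the violation bound. The last claim is (A2) with $\rho=2\alpha/\underline\beta$. ∎

The null action gives $D_t(\hat\lambda)\le0$, so $\kappa\le-A/T\le1-\inf p$. Thus, with Hedge and any constant $\alpha$, the regret is $O(\sqrt{T\ln(m+1)}+W_T)$. If $\alpha-\kappa$ is at least a positive constant, then also

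$$\mathbb E\Big[\max_{i\in[m]}\Big(\frac1T\sum_tg_{i,\theta_t}(c_t,x_t)-\beta_i\Big)^+\Big]=O\Big(\sqrt{\frac{\ln(m+1)}T}+\frac{W_T}T\Big).$$

When $p\ge0$, the choice $\mu=2T$ always suffices. As in the original proof, the violation is bounded in expectation.

## 6. Counterexamples

The following examples justify the repairs. In each, $m=1$, $\beta_1=1/2$ and $T$ is even. Unless stated otherwise, $\mathcal C=\{0\}$, $p=0$ and $\mathcal K(\theta,c)=[0,1]$.

**Example 1 (sampling a constraint).** Let $f_\theta(x)=-\theta x$ and $g=x$, with $\theta$ uniform on $\{1/2,1\}$. Run DAL with $\mu=T$ and any subroutine that outputs unit vectors. The price of a unit of $x$ is then $0$ or $2$, so $x_t$ does not depend on $\theta_t$. Since $\sum_tx_t\le T/2+1$, the expected cost is at least $-\frac34(T/2+1)$.

Now consider accepting only the type $\theta=1$ until the budget is spent. With $N\sim\mathrm{Bin}(T,1/2)$, this costs $-\mathbb E\min(N,T/2)\le-T/2+\sqrt T/4$. So DAL has regret at least $T/8-\sqrt T/4-3/4$. The cause is that the reward vector depends on the sampled index through $x_t$, so Hedge's guarantee does not pass from the weights to the sample.

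**Example 2 (IAL at the printed scale).** Let $f=-x$ and $g=x$, with exact predictions. Then $\hat\lambda_1=\kappa=1/2$, and the printed choice is $\alpha=1/2$. The price of a unit of $x$ is Hedge's weight $y_{1,t}<1$. Hence $x_t=1$ always, and average consumption exceeds $\beta_1$ by $1/2$. The same happens under sampling if ties favor $x=1$.

**Example 3 (the tacit hypotheses).**

- *The clock.* Let $f=-x/2$, $g=x/2$ and $\mu=T$. Without the clock, DAL has $\lambda_{1,t}=1$ and plays $x_t=0$. Its regret is $T/2$.
- *The bound $\mu\ge-\mathsf{OPT}$.* Let $\mathcal C=[0,1]$, $p(c)=-3c-\min(c,1/2)$, $f=0$, $g=c$ and $\mu=T$. Every loss is decreasing, so OGD started at $1$ stays there, and DAL pays $-\frac72(T/2+1)$. The feasible policy $c_t=1/2$ pays $-2T$.
- *The distance.* Let $\mathcal C=\mathcal K=[0,1]$, $p(c)=c/2$, $f=-x$ and $g=0$. Suppose the true matrix is $B=1$ and the predicted one is $B=0$. A distance that sees only $(f,g)$ gives $W_T=0$. Yet IAL plays $c_t=0$ and has regret $T/2$.

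## 7. Summary

Both main guarantees of Jiang (2023), with the repairs stated in Section 1.1, follow from pricing a policy's own resource use. Pricing the benchmark gives the regret bounds for stationary, corrupted and predicted inputs. Pricing IAL itself gives its violation bound.

## Appendix. Regret Bounds for Adversarial Learning

The two published bounds below are deterministic. They hold for every input sequence and every prefix of length at most $T$, so they apply to adaptive inputs stopped at $\tau$.

**OGD** (Zinkevich 2003, Theorem 1, with the losses scaled by $\eta$). Let $\mathcal C$ be closed and convex with diameter at most $F$, and let the losses be convex. Projected descent with steps $\eta/\sqrt t$, along subgradients of norm at most $G$, has regret at most

$$\Big(\frac{F^2}{2\eta}+\eta G^2\Big)\sqrt T.\tag{A1}$$

**Hedge** (Cesa-Bianchi and Lugosi 2006, Theorem 2.2, rescaled). Let $m+1$ experts have rewards $r_{i,t}$ in an interval of length $\rho$. Put $y_{i,t}\propto\exp(\varepsilon\sum_{s<t}r_{i,s})$ with $\varepsilon=\sqrt{\ln(m+1)/T}$. Then

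$$\max_i\sum_tr_{i,t}-\sum_ty_t\cdot r_t\le\Big(1+\frac{\rho^2}8\Big)\sqrt{T\ln(m+1)}.\tag{A2}$$

Bound (3) uses $\eta=1$ and $\rho=\alpha/\underline\beta$. These step sizes are Jiang's, whose pseudocode for Hedge misprints the sign of the exponent.

It remains to check the hypotheses of (A1).

**Lemma 2.** *The function $L(\cdot,\lambda,\theta)$ is convex. Suppose also that:*

- *$p$, $f_\theta$ and each $g_{i,\theta}$ are $\Lambda$-Lipschitz;*
- *every entry of $B_\theta$ is either zero or at least $\underline B>0$;*
- *$0\le x'\le x\in\mathcal K$ implies $x'\in\mathcal K$.*

*Then, for $|\lambda|=\alpha$, it is $G$-Lipschitz with $G=\Lambda(1+\alpha/\underline\beta)(1+1/\underline B)$.*

*Proof.* A convex combination of minimizers for $c$ and $c'$ is feasible for the same combination of $c$ and $c'$. The objective in (1) is jointly convex, so $L$ is convex in $c$.

Let $x$ be a minimizer for $c$. Since $\mathcal K(\theta,c')$ is nonempty, $c'\ge0$. For each row $j$ separately, lower the coordinates of $x$ that appear in that row toward zero, until the row's value is at most $c'_j$. The reduction $r^j$ satisfies $0\le r^j\le x$ and $\|r^j\|_1\le|c_j-c'_j|/\underline B$.

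Let $r$ be the coordinatewise maximum of the $r^j$. Then $x-r\in\mathcal K(\theta,c')$ and $\|r\|_2^2\le\sum_j\|r^j\|_1^2\le\|c-c'\|_2^2/\underline B^2$. Hence

$$L(c',\lambda,\theta)-L(c,\lambda,\theta)\le\Lambda(1+\alpha/\underline\beta)\big(\|c-c'\|_2+\|r\|_2\big)\le G\|c-c'\|_2.\qquad∎$$

A convex $G$-Lipschitz function $h$ on $\mathcal C$ has a subgradient of norm at most $G$ at every point. Indeed, $c\mapsto\min_{c'\in\mathcal C}\{h(c')+G\|c-c'\|_2\}$ extends it to the whole space with both properties. OGD uses these subgradients.

Jiang asserts a bound on $G$ of this form, from a recourse problem that omits $\mathcal K$. Some condition on $\mathcal K$ is needed. Take $\mathcal C=[0,1]$, $\mathcal K=\{x:x_2^2\le x_1\le1\}$, $B=(1,0)$, $f=-x_2$ and $p=g=0$. Then $L=\lambda_0-\sqrt c$, which has no subgradient at $0$.
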